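\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\eapp}{\epsilon_{\mathrm{approx}}}
\newcommand{\dmix}{d^{\mathrm{mix}}}

\title{A Short Proof of the Sample Complexity of Return Augmentation\\
for Off-Dynamics Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider return-conditioned supervised learning (RCSL) from a small target dataset and a large source dataset whose returns have been relabeled. Wang et al.\ bounded the suboptimality of this method by comparing the learned policy with an ideal infinite-data policy, and the ideal policy with an optimal one. We give a self-contained, one-page proof that uses neither comparison. It follows the learned policy's probability of meeting its return command along a behavior trajectory, and its only tools are the inequalities of Jensen and Hoeffding. The shorter argument also proves more. The rate improves from $N^{-1/4}$ to $N^{-1/2}$, the approximation error enters linearly, the occupancy mismatch assumption is dropped, and return coverage is needed only at initial states.
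\end{abstract}

\section{Introduction}

In offline off-dynamics reinforcement learning (RL), most of the available data come from an environment whose transitions differ from those met at deployment \citep{liu2022dara}. Return-conditioned supervised learning (RCSL) methods such as the Decision Transformer \citep{chen2021decision} are sensitive to this shift, since the return that followed an action in the source domain need not follow it in the target domain. The REAG method of \citet{wang2026return} therefore transforms source returns so that they have the target distribution. The main theorem of that paper (Theorem~4.5 there) says that the transformed trajectories are as useful as target trajectories, up to a factor measuring the overlap of the two domains.

The existing proof rests on the theory of \citet{brandfonbrener2022does}, and it is organized around the policy that RCSL would learn from infinite data. Written out in full, it has two substantial parts. The first shows that this ideal policy is nearly optimal, by expanding the probability of each action sequence into Bayes ratios and tracking the errors as they cancel. The second shows that the learned policy is nearly as good as the ideal one, by a perturbation lemma for occupancy measures, several changes of measure and Pinsker's inequality.

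In this work we show that the ideal policy can be left out. Ask the learned policy for a return drawn from the target data. Its probability of missing that return is controlled directly by its excess log loss, and both quantities are averages over the same behavior trajectories. Return coverage then transfers this average guarantee to the one return that we want. Our contributions are the following.

\begin{itemize}[leftmargin=*,nosep]
\item We prove the main theorem of \citet{wang2026return} at full strength (Corollary~\ref{cor:reag}). One telescoping sum (Lemma~\ref{lem:key}) replaces both parts of the earlier argument, and no result from RL theory is invoked.
\item The same proof gives a bound that is linear in the excess loss, where the earlier one has its square root, and it does so under fewer assumptions (Theorem~\ref{thm:main}).
\item We also treat datasets collected by two different behavior policies (Theorem~\ref{thm:general}). Here one definition of \citet{wang2026return} has to be corrected, as we show by an example.
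\end{itemize}

\section{Related Work}

The closest works are \citet{wang2026return} and \citet{brandfonbrener2022does}. The latter introduced the assumptions on the target environment and the policy class, and proved the single-domain bound with rate $N^{-1/4}$. We keep its choice of conditioning function and its standard concentration step. The relabeling oracle and the comparison of target and pooled occupancies are due to the former. \citet{liu2025provably} obtain the rate $N^{-1/4}$ for a variant of RCSL that can stitch trajectories, and suspect that this rate is an artifact of the analysis. Their conditioning function need not be consistent, so our theorem does not cover it. For conditioning on a binary success event, \citet[Proposition~6.1]{russo2026success} bounds the gap to the ideal policy by the square root of the excess loss times an occupancy ratio, and observes that the ratio equals one under deterministic dynamics.

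The ingredients of our lemma are familiar. Treating a trajectory as a demonstration of its own outcome is the hindsight principle \citep{kaelbling1993learning}, applied to returns by \citet{kumar2019reward}. For goal reaching with deterministic dynamics, \citet[Theorem~3.2]{ghosh2021learning} derive a performance guarantee from it under a uniform total variation bound. Telescoping the value function of one policy along the trajectories of another is the device behind the performance difference lemma \citep{kakade2002approximately}. Our use of Jensen's inequality is the Gibbs variational inequality, which also underlies control as inference \citep{levine2018reinforcement}. Finally, the log loss is known to give faster rates when the best achievable loss is small \citep{foster2021efficient} or when the imitated expert is deterministic \citep{foster2024behavior}. In our setting the conditional action law may be highly random, and it is the attainment of the return that is nearly certain. To our knowledge, the combination in Lemma~\ref{lem:key} and the resulting bound for RCSL are new.

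\section{Preliminary}

\noindent\textbf{Sequential Decision-Making.} An episode is a sequence $(s_1,a_1,r_1,\dots,s_H,a_H,r_H,s_{H+1})$, where $s_{H+1}$ is terminal. As in \citet{brandfonbrener2022does}, rewards lie in $[0,1]$. A state records the history so far, and in particular the time step. The state and action spaces are standard Borel, and all functions are measurable. The return-to-go is $g_t=\sum_{h=t}^H r_h$, so $g_{H+1}=0$. Superscripts $S$ and $T$ refer to the source and target environments. For a policy $\pi$, we write $J^T(\pi)$ for its expected return in the target, and $d^S_\pi,d^T_\pi$ for the laws of $s_t$ when $t$ is uniform on $\{1,\dots,H\}$. We fix a deterministic optimal policy $\pi^\star$ for the target.

\medskip
\noindent\textbf{Return-Conditioned Policies.} A return-conditioned policy is a kernel $\pi(a|s,g)$, which we identify with its density in $a$. Together with a conditioning function $f$ from states to real numbers, it defines the policy $\pi_f(a|s)=\pi(a|s,f(s))$.

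\medskip
\noindent\textbf{Offline Off-Dynamics RL.} A behavior policy $\beta$ generates $N^S$ source trajectories and $N^T$ target trajectories, all independent. Let $P^T_\beta$ be the law of a target trajectory, and let $\EE_\beta$ be the corresponding expectation. We put
\[
N=N^S+N^T,\qquad \dmix=\frac{N^S}{N}d^S_\beta+\frac{N^T}{N}d^T_\beta .
\]

\section{Return Augmentation for Return-Conditioned Supervised Learning}

\subsection{Return-Augmented Framework}

The oracle of \citet{wang2026return} replaces a source return-to-go $g$, observed at $(s,a)$, by the label $(G^T)^{-1}(G^S(g))$. Here $G^S$ and $G^T$ are the distribution functions of the return-to-go under $\beta$ given $(s,a)$, and $(G^T)^{-1}$ is the quantile function. If $G^S$ jumps at $g$, we read $G^S(g)$ as a uniformly random point of the jump. Target trajectories keep their own returns-to-go as labels. Since $G^S(g)$ is uniform on $[0,1]$, in both datasets
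\begin{equation}\label{eq:match}
\text{the label at $(s,a)$ has conditional law } P^T_\beta(g\in\cdot\,|\,s,a).
\end{equation}
This is the only property of the oracle that we use. Given a class $\Pi$, the learner returns
\[
\hat\pi\in\arg\min_{\pi\in\Pi}\hat L(\pi),\qquad
\hat L(\pi)=-\frac1{NH}\sum_{(s,a,g)}\log\pi(a|s,g),
\]
where the sum runs over all $NH$ labeled samples. Let $p(a|s,g)=P^T_\beta(a|s,g)$, and define
\[
k_\pi(s,g)=\KL\big(p(\cdot|s,g)\,\|\,\pi(\cdot|s,g)\big),\qquad
L(\pi)=\EE_{s\sim \dmix,\;g\sim P^T_\beta(\cdot|s)}\,k_\pi(s,g).
\]
We write $L^T(\pi)$ for the same expectation with $d^T_\beta$ in place of $\dmix$.

\subsection{Sample Complexity of Off-Dynamics RCSL}

\begin{assumption}\label{as:mdp}
(1) (Near determinism) There are functions $r(s,a)\in[0,1]$ and $\xi(s,a)$ such that, from every $(s,a)$, the target produces reward $r(s,a)$ and next state $\xi(s,a)$ with probability at least $1-\epsilon$. We call such a step \emph{nominal}. (2) (Consistency) Along every trajectory, $f(s_{t+1})=f(s_t)-r_t$ for $t<H$.
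\end{assumption}

\begin{assumption}\label{as:cov}
(1) (Return coverage) $P^T_\beta(g_1=f(s_1)\,|\,s_1)\ge\alpha_f>0$ for every initial state $s_1$. (2) (Domain occupancy overlap) $d^T_\beta\le\gamma_f\,d^S_\beta$.
\end{assumption}

\begin{assumption}\label{as:est}
(1) $\Pi$ is finite. (2) For each $\pi\in\Pi$, the values of $\log\pi(a|s,g)$ lie in an interval of length $c$. (3) $\min_{\pi\in\Pi}L(\pi)\le\eapp$.
\end{assumption}

\citet{wang2026return} assume all of the above and two further conditions. They require return coverage at every state, and they require the occupancy bound $d^T_{p_f}\le C_f\,d^T_\beta$ for the ideal policy $p_f$. Any such $C_f$ is at least $1$, because both occupancies are probability measures.

Their theorem concerns a suitable conditioning function, whose existence comes from Corollary~1 of \citet{brandfonbrener2022does}. We name it explicitly. Let $f^\star(s_1)$ be the return of $\pi^\star$ from $s_1$ when every step is nominal, and let $f^\star(s_t)=f^\star(s_1)-\sum_{h<t}r_h$. This function is consistent by construction, and its coverage is a hypothesis on the data. Set
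\[
\kappa=\frac{N^S+N^T}{N^S/\gamma_f+N^T}.
\]
We first state their result, which will follow from ours.

\begin{corollary}[{\citealp[Theorem~4.5]{wang2026return}}]\label{cor:reag}
Suppose that Assumptions~\ref{as:mdp}--\ref{as:est} hold with $f=f^\star$, and let $C_f\ge1$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
J^T(\pi^\star)-J^T(\hat\pi_f)\le
O\Big(\frac{C_f}{\alpha_f}\,\kappa H^2\Big(\sqrt c\,\Big(\frac{\log(|\Pi|/\delta)}{N}\Big)^{1/4}+\sqrt{\eapp}\Big)+\frac{\epsilon}{\alpha_f}H^2\Big),
\]
where the implied constant is absolute.
\end{corollary}

Our argument gives the following sharper statement. Both results are proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:mdp}--\ref{as:est} hold for a conditioning function $f$. Let $\delta\in(0,1)$ and
\[
\eta=\eapp+c\sqrt{\frac{2\log(|\Pi|/\delta)}{N}} .
\]
With probability at least $1-\delta$,
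\begin{equation}\label{eq:align}
\EE_\beta f(s_1)-J^T(\hat\pi_f)\le\frac{2H^2}{\alpha_f}\,(\kappa\eta+2\epsilon).
\end{equation}
If $f=f^\star$, then on the same event
\begin{equation}\label{eq:main}
J^T(\pi^\star)-J^T(\hat\pi_f)\le\frac{H^2}{\alpha_f}\,(2\kappa\eta+5\epsilon).
\end{equation}
\end{theorem}

\begin{remark}
When $N^S=0$ we have $\kappa=1$, and the overlap condition is not needed. In that case \eqref{eq:main} sharpens the single-domain bound of \citet[Corollary~4]{brandfonbrener2022does}. In general $\kappa\le\gamma_f$, so for $\gamma_f=O(1)$ the source data reduce the statistical error from order $(N^T)^{-1/2}$ to order $(N^S+N^T)^{-1/2}$.
\end{remark}

\section{Conclusion and Future Work}

The guarantee for return augmentation follows from one observation: in a nearly deterministic environment, a policy with small excess log loss usually attains a return drawn from the data. Proving this directly shortens the analysis and improves the bound. Like the original theorem, our result assumes exact matching of the return distributions. The error of an estimated transformation, such as the mean and variance matching used in practice, remains to be analyzed.

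\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Fix a return-conditioned policy $\pi$. To run it in the target from state $s$ with \emph{command} $g$, draw $a\sim\pi(\cdot|s,g)$, observe $(r,s')$, and continue from $s'$ with command $g-r$. Let $v(s,g)$ be the probability that the rewards of this run sum to exactly $g$, so that $v(s,g)=\ind\{g=0\}$ at a terminal state. Let $q(s,g,a)$ be the same probability when the first action is fixed to be $a$. The first step is nominal with probability at least $1-\epsilon$, so for all $s,g,a$,
\begin{equation}\label{eq:bellman}
v(s,g)=\EE_{a\sim\pi(\cdot|s,g)}\,q(s,g,a),\qquad
q(s,g,a)\ge v\big(\xi(s,a),\,g-r(s,a)\big)-\epsilon .
\end{equation}

\begin{lemma}\label{lem:key}
Under Assumption~\ref{as:mdp}(1), every return-conditioned policy $\pi$ satisfies
\[
\EE_\beta\big[1-v(s_1,g_1)\big]\le 2H\big(L^T(\pi)+2\epsilon\big).
\]
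\end{lemma}

\begin{proof}
Along a behavior trajectory in the target, put $v_t=v(s_t,g_t)$ and $q_t=q(s_t,g_t,a_t)$. We bound the increase of $\log(1+v_t)$ first over the action and then over the transition.

Given $(s_t,g_t)$, the action $a_t$ has law $p(\cdot|s_t,g_t)$. Suppressing the arguments $(s_t,g_t)$, Jensen's inequality and \eqref{eq:bellman} give
\[
\EE_{a\sim p}\log\big(1+q(a)\big)-k_\pi
=\EE_{a\sim p}\log\frac{(1+q(a))\,\pi(a)}{p(a)}
\le\log\EE_{a\sim\pi}\big[1+q(a)\big]=\log(1+v).
\]
Therefore
\begin{equation}\label{eq:action}
\EE_\beta\log(1+q_t)\le\EE_\beta\log(1+v_t)+\EE_\beta\,k_\pi(s_t,g_t).
\end{equation}

If step $t$ is nominal, then \eqref{eq:bellman} and $g_{t+1}=g_t-r_t$ give $v_{t+1}\le q_t+\epsilon$, and so $\log(1+v_{t+1})-\log(1+q_t)\le\epsilon$. The step fails to be nominal with probability at most $\epsilon$, and the difference never exceeds $\log2<1$. Therefore
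\begin{equation}\label{eq:transition}
\EE_\beta\log(1+v_{t+1})\le\EE_\beta\log(1+q_t)+2\epsilon .
\end{equation}

Sum \eqref{eq:action} and \eqref{eq:transition} over $t=1,\dots,H$. Since $g_{H+1}=0$, we have $v_{H+1}=1$, and we obtain
\[
\EE_\beta\Big[-\log\frac{1+v_1}{2}\Big]\le HL^T(\pi)+2H\epsilon .
\]
The left side is at least $\frac12\EE_\beta[1-v_1]$, because $-\log x\ge1-x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the loss.} By \eqref{eq:match}, a uniformly chosen labeled sample has law
\[
\dmix(s)\,\beta(a|s)\,P^T_\beta(g|s,a)=\dmix(s)\,P^T_\beta(g|s)\,p(a|s,g).
\]
Let $\pi^\circ$ minimize $L$ over $\Pi$. For fixed $\pi\in\Pi$, the difference $\hat L(\pi)-\hat L(\pi^\circ)$ thus has mean $L(\pi)-L(\pi^\circ)$. It is an average of $N$ independent terms, one per trajectory, each confined to an interval of length $2c$. By the inequality of \citet{hoeffding1963}, such an average falls more than $x$ below its mean with probability at most $\exp(-Nx^2/(2c^2))$. Take a union bound over $\Pi$ and use $\hat L(\hat\pi)\le\hat L(\pi^\circ)$. This gives $L(\hat\pi)\le\eta$ with probability at least $1-\delta$. The overlap condition gives $d^T_\beta\le\kappa\,\dmix$, so on this event $L^T(\hat\pi)\le\kappa\eta$.

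\emph{Step 2: the command.} Let $v$ be the success probability of $\hat\pi$. By consistency, running $\hat\pi_f$ is the same as running $\hat\pi$ with initial command $f(s_1)$. A run that misses this command falls short of it by at most $H$, since coverage forces $f(s_1)\le H$. Also, given $s_1$, the event $g_1=f(s_1)$ has probability at least $\alpha_f$ under $P^T_\beta$. These two facts and Lemma~\ref{lem:key} give, in turn,
\[
\EE_\beta f(s_1)-J^T(\hat\pi_f)
\le H\,\EE_\beta\big[1-v(s_1,f(s_1))\big]
\le\frac H{\alpha_f}\,\EE_\beta\big[1-v(s_1,g_1)\big]
\le\frac{2H^2}{\alpha_f}(\kappa\eta+2\epsilon).
\]
This is \eqref{eq:align}.

\emph{Step 3: the optimal policy.} With probability at least $1-H\epsilon$, every step of a run of $\pi^\star$ is nominal, and its return is then $f^\star(s_1)$. Hence $J^T(\pi^\star)\le\EE_\beta f^\star(s_1)+\epsilon H^2$. Adding this to \eqref{eq:align} and using $\alpha_f\le1$ proves \eqref{eq:main}.
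\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reag}]
We may replace $\eta$ by $\sqrt\eta$ in \eqref{eq:main}. For $\eta\le1$ this weakens the bound. For $\eta>1$ the new bound is trivial, since $\kappa\ge1$ and the left side is at most $H$. Now use $\sqrt\eta\le\sqrt{\eapp}+\sqrt c\,(2\log(|\Pi|/\delta)/N)^{1/4}$ and $C_f\ge1$.
\end{proof}

\section{Additional Theoretical Results}\label{app:general}

Appendix~E of \citet{wang2026return} lets different policies $\beta_S$ and $\beta_T$ collect the two datasets. The same telescoping sum handles this case. Nothing in this section is needed for the results above.

Source labels are now matched to $P^T_{\beta_T}(g|s,a)$, and $\dmix=(N^Sd^S_{\beta_S}+N^Td^T_{\beta_T})/N$. A uniformly chosen labeled sample has law
\begin{equation}\label{eq:pooled}
\dmix(s)\,\bar\beta(a|s)\,P^T_{\beta_T}(g|s,a),\qquad
\bar\beta(a|s)=w(s)\beta_S(a|s)+(1-w(s))\beta_T(a|s).
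\end{equation}
Here $w(s)$ is the conditional probability that a sample with state $s$ came from the source, and we take $w=1/2$ at states that are never sampled. Let $p(a|s,g)\propto\bar\beta(a|s)P^T_{\beta_T}(g|s,a)$ be the conditional action law under \eqref{eq:pooled}. Define $k_\pi$ from this $p$, and let $L(\pi)$ be its mean under \eqref{eq:pooled}. \citet{wang2026return} use the constant $N^S/N$ in place of $w(s)$, and Remark~\ref{rem:weights} explains why we cannot. Their coverage conditions read as follows.

\begin{assumption}\label{as:general}
(1) $d^T_{p_f}\le C_f\,d^T_{\beta_T}$. (2) $\EE_{a\sim b(\cdot|s)}P^T_{\beta_T}(g=f(s)|s,a)\ge\alpha_f>0$ for every nonterminal $s$ and both $b\in\{\beta_S,\beta_T\}$. (3) $d^T_{\beta_T}\le\gamma_f\,d^S_{\beta_S}$.
\end{assumption}

\begin{theorem}\label{thm:general}
Suppose that Assumptions~\ref{as:mdp}, \ref{as:est} and \ref{as:general} hold with $f=f^\star$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
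\[
J^T(\pi^\star)-J^T(\hat\pi_f)\le\frac{H^2}{\alpha_f}\,(2C_f\kappa\eta+9\epsilon).
\]
In particular, the bound of Corollary~\ref{cor:reag} holds.
\end{theorem}

\begin{proof}
As in Step~1, $L(\hat\pi)\le\eta$ with probability at least $1-\delta$. Let $v$ be the success probability of $\hat\pi$. Inequalities \eqref{eq:action} and \eqref{eq:transition} used only three facts about the trajectory: $a_t$ has law $p(\cdot|s_t,g_t)$ given $(s_t,g_t)$; $g_{t+1}=g_t-r_t$; and each step is nominal with probability at least $1-\epsilon$. All three hold for a run of $p_f$ in the target if we set $g_t=f(s_t)$ for $t\le H$ and $g_{H+1}=g_H-r_H$. Now $v_{H+1}=\ind\{r_H=f(s_H)\}$, so the sum gives
\begin{equation}\label{eq:general}
\tfrac12\,\EE\big[1-v(s_1,f(s_1))\big]
\le H\,\EE_{s\sim d^T_{p_f}}k_{\hat\pi}(s,f(s))+2H\epsilon+\PP\big(r_H\ne f(s_H)\big).
\end{equation}
We have $d^T_{p_f}\le C_f\kappa\,\dmix$, and under \eqref{eq:pooled} the label at $s$ equals $f(s)$ with probability at least $\alpha_f$. The first term on the right is therefore at most $HC_f\kappa\eta/\alpha_f$.

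At time $H$ the return-to-go is the last reward, so an action with $r(s_H,a)\ne f(s_H)$ has $P^T_{\beta_T}(g=f(s_H)|s_H,a)\le\epsilon$. The normalizing constant of $p_f(\cdot|s_H)$ is at least $\alpha_f$, so these actions have total probability at most $\epsilon/\alpha_f$. Hence the last term of \eqref{eq:general} is at most $\epsilon/\alpha_f+\epsilon$.

The right side of \eqref{eq:general} is thus at most $H(C_f\kappa\eta+4\epsilon)/\alpha_f$. The first inequality of Step~2, together with Step~3, gives the stated bound. The last claim follows as in the proof of Corollary~\ref{cor:reag}.
\end{proof}

\begin{remark}\label{rem:weights}
If $L$ is defined with the constant weight $N^S/N$, then it is not the excess loss that training minimizes, and the bound can fail. Let both domains be the same deterministic environment, with $H=2$, one initial state and actions $\{0,1,2\}$. The first step pays $0$ and the second pays $\ind\{a_2\neq0\}$. Take $N^S=N^T$, $\beta_S=(0,\frac13,\frac23)$ and $\beta_T=(0,\frac23,\frac13)$. Every label equals $1$, and the assumptions hold with $\epsilon=0$, $\alpha_f=1$ and $C_f=\gamma_f=2$.

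The constant weight gives the action law $\tilde p=(0,\frac12,\frac12)$ at every state. The true law $p$ equals $(0,\frac59,\frac49)$ after $a_1=1$, so $\Delta=\EE_{\dmix}\KL(p\|\tilde p)>0$. Fix $\theta_0>0$ with $-\log(1-\theta_0)<\Delta$, let $e_0$ be the point mass at action $0$, and for $\theta\in(0,1)$ let
\[
\Pi=\big\{(1-\theta)\tilde p+\theta e_0,\ (1-\theta_0)p+\theta_0e_0\big\},
\]
where both policies ignore $g$. Their true excess losses are $\Delta-\log(1-\theta)$ and $-\log(1-\theta_0)$. As $N\to\infty$, training selects the second policy with probability tending to one, and its suboptimality is $\theta_0$. With the constant weight, however, we may take $\eapp=-\log(1-\theta)$. The claimed bound then tends to $O(\sqrt{\eapp})$, which is less than $\theta_0$ when $\theta$ is small. This issue does not arise when $\beta_S=\beta_T$.
\end{remark}

\end{document}
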